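# Conversion-Rate Thresholds for Mean-Field Thompson Sampling in MNL Bandits

Claude

*Autonomous unpublished manuscript*

Vidal-Romero and Sauré (2026) proposed mean-field filtering as an inexpensive form of Thompson sampling for the multinomial logit (MNL) bandit. The filter weighs each observation using its own current estimates, so it recycles part of its error. We ask in which markets this feedback is harmless, and show that the answer depends on the conversion rate, the probability that a customer buys. Fix a catalog size $N$ and a capacity $K<N$, and consider the markets in which no feasible assortment converts with probability above $q$. The worst-case regret over $T$ periods is $T^{1/2+o(1)}$ for $q\le1/3$, $T^{q/(1-q)+o(1)}$ for $1/3\le q\le1/2$, and $T(\log T)^{-(1-q)/(2q-1)+o(1)}$ for $q>1/2$. We also determine these rates under every constant inflation of the sampling variance. Inflation moves the first threshold but not the second. The upper bounds rest on a Hardy-type inequality and an exponential tail bound, both valid for arbitrary adaptive assortments. As a consequence, the unmodified filter has sublinear worst-case regret on the class studied by its authors, but no bound $O(T^{1-\varepsilon})$ holds throughout that class.

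*Key words:* dynamic assortment planning, multinomial logit, Thompson sampling, approximate inference, phase transition

## 1. Introduction

**Motivation.** Under MNL demand, the evidence carried by an unsold product depends on how attractive the rest of the display was. The exact posterior accounts for this, but it couples the products. The mean-field filter of Vidal-Romero and Sauré (2026), henceforth VS, substitutes the current estimate of the display's total attraction and never revises that substitution. It stores two numbers per product. In most of their experiments it comes close to a Gibbs sampler at a small fraction of the cost.

The substitution creates a loop. When the displayed products are underestimated, the filter regards them as weak competitors of one another. It then penalizes each missed sale too heavily, which sustains the underestimate. To first order, the fraction of a common relative error that returns through this loop equals the conversion rate.

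**Objectives.** We ask how high the conversion rate can be before this loop damages the regret, and whether wider sampling can compensate. VS prove a regret bound only for a variant with a different sampling center and a different variance. They leave open whether the original filter has any guarantee. Our answer settles that question as a special case.

**Methodological approach.** On a suitable clock, the feedback error of each product is exactly a running average of the errors in the assortments that contained it. Hardy's inequality bounds running averages in $\ell^s$ with constant $s/(s-1)$. The loop is therefore stable in $\ell^s$ when $qs/(s-1)<1$, however the assortments overlap. For $s=2$ this condition is $q<1/2$.

Regret also depends on a rarer event, in which a useful product is underestimated so confidently that it disappears from the display. We bound the probability of this event with an exponential martingale and match the bound by a change of measure.

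**Contributions.**

1. *The phase diagram.* For every $1\le K<N$, the unmodified filter has the following worst-case regret (Theorem 3).

| Largest conversion rate | Worst-case regret |
|---|---|
| $0<q\le 1/3$ | $T^{1/2+o(1)}$ |
| $1/3\le q\le 1/2$ | $T^{q/(1-q)+o(1)}$ |
| $1/2<q<1$ | $T(\log T)^{-(1-q)/(2q-1)+o(1)}$ |

2. *The effect of variance inflation.* For $q<1/2$, multiplying the sampling variances by $c\ge1$ changes the exponent to $\max\{1/2,\,1-c(1-2q)/(1-q)\}$. For $q\ge1/2$, every constant $c$ gives the rates in the table.

3. *Concentration under adaptive displays.* We give finite-time error bounds for the filter under any assortment policy, with no lower bound on the attractions (Propositions 1 and 2).

These results concern the dependence on $T$. The catalog size and capacity are fixed, and we do not optimize the dependence on them.

**Organization.** Section 2 discusses earlier work and Section 3 defines the model. Sections 4 and 5 prove the upper and lower bounds, Section 6 combines them, and Section 7 concludes. Supporting results are proved in the e-companion.

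**Notation.** We write $x(S):=\sum_{i\in S}x_i$, $z_+:=\max\{z,0\}$ and $L:=\log T$, with $T\ge16$. Gamma laws are given by shape and rate. A constant $C$ may change between occurrences and may appear as an exponent. It depends on $N$, $K$, the prior, $c$, $q$ and any auxiliary parameters held fixed, but never on $T$. In the upper bounds it is uniform over the markets considered.

## 2. Literature Review

**MNL Bandits.** Regret of order $\tilde O(\sqrt{NT})$ is attained by confidence-bound policies (Agrawal et al. 2019, Saha and Gaillard 2025) and by correlated Thompson sampling (Agrawal et al. 2026). These policies estimate attractions from comparisons with the outside option, so their estimates do not enter their own updates. The corrected mean-field policy of VS attains $\tilde O(K\sqrt{NT})$ by tying its center to an interval built from the same comparisons. Its proof needs no control of the mean-field recursion. We use the one-coordinate repair argument of VS, together with the comparison of omission and selection probabilities that goes back to Agrawal and Goyal (2017).

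**Approximation and Misspecification.** Phan et al. (2019) and Huang et al. (2022) construct approximate posteriors that are close to the exact one in a divergence and still cause linear regret. Fan and Glynn (2021) show that optimized confidence-bound policies can have polynomial regret when they understate reward variance or ignore serial dependence. Our lower bound shares their mechanism, in which an unlucky optimal action is abandoned, and their use of a change of measure. Here the demand model is correct, and the serial dependence comes from the filter itself.

**Recursions with Long Memory.** A change of behavior at feedback strength $1/2$ is classical for recursions with step size $1/n$. It appears in Friedman's urn (Freedman 1965), recursive estimation from incomplete data (Titterington 1984), Q-learning (Szepesvári 1997) and the elephant random walk (Schütz and Trimper 2004, Bercu 2018). The normalized martingale in Lemma 3 is the standard tool for such processes.

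**Positioning.** For a fixed assortment, that theory already suggests slow estimation above $q=1/2$. It does not give the regret when overlapping assortments are selected from the filter's own draws. To our knowledge, no upper or lower regret bound specific to the unmodified filter was previously available.

## 3. Problem Formulation

Product $i\in[N]$ has a known revenue $r_i\in[0,1]$ and an unknown attraction $v_i>0$. In period $t$ the retailer displays $S_t\subseteq[N]$ with $|S_t|\le K$ and observes a choice $I_t\in S_t\cup\{0\}$. With $v_0:=1$, the choice probabilities and expected revenue are
$$p_i(S,v)=\frac{v_i}{1+v(S)},\qquad R(S,v)=\sum_{i\in S}r_i\,p_i(S,v).$$
Let $S^*(x)$ be an inclusion-wise minimal feasible maximizer of $R(\cdot,x)$, selected by a fixed rule, and let $R^*(x)$ be its value. The loss in period $t$ is $\Delta_t:=R^*(v)-R(S_t,v)$, and $\operatorname{Reg}(T,r,v):=\mathbb E\sum_{t\le T}\Delta_t$. We write $\mathbb P_t$ for probability given the history before period $t$. For every $\lambda\in\mathbb R$,
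$$R(S,x)-\lambda=\frac{\sum_{i\in S}(r_i-\lambda)x_i-\lambda}{1+x(S)}.\tag{1}$$

The conversion rate of $S$ is $v(S)/(1+v(S))$. It is at most $q$ exactly when $v(S)\le V:=q/(1-q)$. We study
$$\operatorname{Reg}^*(T,V):=\sup_{r\in[0,1]^N,\ v\in\mathcal V(V)}\operatorname{Reg}(T,r,v),\qquad \mathcal V(V):=\Big\{v\in(0,\infty)^N:\max_{|S|\le K}v(S)\le V\Big\},$$
for the following policy. At $c=1$ it is Algorithm 3 of VS.

> **Algorithm 1** Mean-Field Thompson Sampling with Inflation $c\ge1$
>
> Initialize $a_{i,1}=\alpha_0>0$ and $b_{i,1}=\beta_0>0$ for all $i$. In period $t$:
> 1. Draw $\tilde v_{i,t}\sim\operatorname{Gamma}(a_{i,t}/c,\,b_{i,t}/c)$ independently, and display $S_t=S^*(\tilde v_t)$.
> 2. With $\mu_{i,t}:=a_{i,t}/b_{i,t}$, set $y_t:=1/(1+\mu_t(S_t))$.
> 3. Update $a_{i,t+1}=a_{i,t}+\mathbb 1\{I_t=i\}$ and $b_{i,t+1}=b_{i,t}+y_t\mathbb 1\{i\in S_t\}$.

We call lines 2 and 3 the *filter*. They can be run along any nonanticipating assortment policy.

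## 4. Error Feedback and Regret Upper Bounds

Throughout this section, $v\in\mathcal V(V)$.

### 4.1. Stability of the Filter

Let $n_{i,t}$ be one plus the number of displays of $i$ before period $t$. Define
$$B_{i,t}:=\beta_0+\sum_{\tau<t:\,i\in S_\tau}p_0(S_\tau,v),\qquad M_{i,t}:=a_{i,t}-v_iB_{i,t}.$$
The quantity $B_{i,t}$ is the rate parameter that the filter would hold if it knew the true denominators, and $M_{i,t}$ is a martingale. For $\Lambda\ge1$, let
$$\mathcal G_t:=\big\{|M_{i,\tau}|\le\Lambda\sqrt{1+v_in_{i,\tau}}\ \text{ for all } i \text{ and all }\tau\le t\big\}.$$
This event is determined before period $t$.

To measure how confidently a product is underestimated, set
$$\Phi(a,g):=\big(a\log(a/g)-a+g\big)\mathbb 1\{a<g\},\qquad\Phi_{i,t}:=\Phi(a_{i,t},v_ib_{i,t}).$$
Since $\log z\le z-1$, we have $0\le\Phi(a,g)\le(g-a)_+^2/g\le g$.

**PROPOSITION 1 (Stability under Adaptive Displays).** *Let $s\ge2$ satisfy $s>1+V$, and put $h_T:=(\sum_{n\le T}n^{-s/2})^{1/s}$. Under any assortment policy, $\mathbb P(\mathcal G_T^c)\le CLe^{-\Lambda}$. For $t\le T$, on $\mathcal G_t$ and for every $i$,*
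$$n_{i,t}\le C\Lambda^2b_{i,t},\qquad|\mu_{i,t}-v_i|\le C\Lambda^5h_T\,n_{i,t}^{-1/s},\qquad\Phi_{i,t}\le C\Lambda^8h_T^2\,n_{i,t}^{1-2/s}.$$

Taking $\Lambda=3L$ and applying the Borel–Cantelli lemma shows that, under a fixed assortment, the displayed means converge almost surely to the truth. VS assume convergence of these means in their covariance calibration.

### 4.2. Confident Underestimation and the Regret Bound

The first lemma converts $\Phi$ into a waiting time for an optimistic draw.

**LEMMA 1 (Gamma Tails).** *Let $G\sim\operatorname{Gamma}(a/c,b/c)$, with $a\ge\alpha_0$ and $\mu=a/b$.*

*(i) For $\epsilon>0$, both $\mathbb P(G\ge\mu+\epsilon)$ and $\mathbb P(G\le\mu-\epsilon)$ are at most $\exp\{-b\epsilon^2/(2c(\mu+\epsilon))\}$.*

*(ii) For $u>0$, $\mathbb P(G\ge u)\ge1/\omega(\Phi(a,ub))$, where $\omega(z):=C(1+z)^2e^{z/c}$.*

For $V<1$, Proposition 1 bounds $\Phi$ by a power of $\log T$. This is too weak once $\Phi$ is exponentiated, and we need its exponential tail rate.

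**PROPOSITION 2 (Cost of Confident Underestimation).** *Let $V<1$, $0<\eta<1-V$ and $\Lambda=2L$. Under any assortment policy and for every $z\ge0$,*
$$\mathbb P\big(\text{for some } i \text{ and } t\le T,\ \mathcal G_t\text{ holds and }\Phi_{i,t}\ge z\big)\le CL^Ce^{-\eta z}.$$

The last ingredient is Lemma 1 of VS, in a form that needs no lower bound on $v$. Fix $\xi>0$. If $v_i>\xi$, let $x^{(i)}$ be $x$ with coordinate $i$ replaced by $v_i-\xi$, and put
$$\mathcal D_i:=\Big\{x_{-i}:R^*(x^{(i)})>\max_{|S|\le K,\ i\notin S}R(S,x)\Big\}.$$
Otherwise put $\mathcal D_i:=\emptyset$. Product $i$ is *missed* at $x$ if $x_{-i}\in\mathcal D_i$ and $i\notin S^*(x)$.

**LEMMA 2 (One-Coordinate Repair).** *(i) If $x_{-i}\in\mathcal D_i$ and $x_i\ge v_i-\xi$, then $i\in S^*(x)$.*

*(ii) If no product is missed and $|x_i-v_i|\le\xi$ on $S^*(x)$, then $R^*(v)-R(S^*(x),v)\le2K\xi$.*

**THEOREM 1 (Regret Upper Bounds).** *Let $1\le K\le N$.*

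*(i) If $V<1$ and $0<\eta<1-V$, then $\operatorname{Reg}^*(T,V)\le C(\log T)^C\,T^{\max\{1/2,\,1-c\eta\}}$.*

*(ii) If $V\ge1$, $A>0$ and $A(V-1)<1$, then $\operatorname{Reg}^*(T,V)\le CT(\log T)^{-A}$.*

### 4.3. Proof of Theorem 1

**Step 1 (Three Causes of Loss).** Fix $\xi>0$ and an integer cutoff $n_0$. A missed product has $\tilde v_{i,t}<v_i-\xi$ by Lemma 2(i). By Lemma 2(ii), a period with $\Delta_t>2K\xi$ therefore has one of three types:

- (a) some $i$ with $n_{i,t}\ge n_0$ has $|\tilde v_{i,t}-v_i|>\xi$;
- (b) some displayed $i$ has $n_{i,t}<n_0$;
- (c) some missed $i$ has $n_{i,t}<n_0$.

At most $Nn_0$ periods have type (b). Independence of the draws, Lemma 2(i) and Lemma 1(ii) give
$$\mathbb P_t(i\text{ is missed})\le\mathbb P_t(\tilde v_{-i,t}\in\mathcal D_i)\le\frac{\mathbb P_t(i\in S_t)}{\mathbb P_t(\tilde v_{i,t}\ge v_i)}\le\omega(\Phi_{i,t})\,\mathbb P_t(i\in S_t).\tag{2}$$

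**Step 2 (Conversion Below One Half).** Take $s=2$, $\Lambda=2L$ and $\xi\le1$. The expected number of periods in which $\mathcal G_t$ fails is $O(1)$. Proposition 1 and Lemma 1(i) provide a cutoff $n_0\le CL^C\xi^{-2}$ for which type (a) has conditional probability at most $1/T$ on $\mathcal G_t$.

To count type (c), fix $i$ and an integer $\ell\ge0$. Let $\tau_\ell$ be the first $t$ at which $\mathcal G_t$ holds and $\Phi_{i,t}\ge\ell$. Consider the periods in which $\mathcal G_t$ holds, $n_{i,t}<n_0$ and $\Phi_{i,t}\in[\ell,\ell+1)$. Such periods exist only if $\tau_\ell\le T$, and $i$ is displayed in at most $n_0$ of them. By (2), the expected number in which $i$ is missed is at most
$$\mathbb P(\tau_\ell\le T)\min\{T,\,n_0\,\omega(\ell+1)\}.$$

Put $\vartheta:=\min\{1/2,c\eta\}$, and use $\min\{T,z\}\le T^{1-\vartheta}z^\vartheta$ and Proposition 2. The last display is at most
$$CL^C(1+\ell)\,e^{(\vartheta/c-\eta)\ell}\,T^{1-\vartheta}\xi^{-2\vartheta}.$$
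The exponential factor is at most one, and Proposition 1 confines $\ell$ to $[0,CL^C]$. Type (b) contributes at most $T^{1-\vartheta}(Nn_0)^\vartheta$. Summing over $i$ and $\ell$ and taking $\xi=g/(2K)$ gives
$$\mathbb E\,\#\{t\le T:\Delta_t>g\}\le CL^CT^{1-\vartheta}/g,\qquad0<g\le1.$$
Integrating over $g\in[1/T,1]$ proves (i), since smaller values of $g$ contribute at most one.

**Step 3 (Conversion at Least One Half).** Choose $s>1+V$ and $\epsilon\in(0,1)$ with $(1-\epsilon)/(s-2)>A$. Then $h_T\le C$. Set
$$\Lambda=(A+1)\log L,\qquad n_0=\lceil L^{(1-\epsilon)s/(s-2)}\rceil,\qquad\xi=C_1\Lambda^5n_0^{-1/s}.$$
Take $C_1$ large enough that $|\mu_{i,t}-v_i|\le\xi/2$ on $\mathcal G_t$ whenever $n_{i,t}\ge n_0$. Both $\xi$ and $\mathbb P(\mathcal G_T^c)$ are $O(L^{-A})$.

On $\mathcal G_t$, Lemma 1(i) bounds the conditional probability of type (a) by $2N\exp(-L^{1-\epsilon}/C)$. Also on $\mathcal G_t$, every product with $n_{i,t}<n_0$ has $\Phi_{i,t}\le C\Lambda^8L^{1-\epsilon}=o(L)$. By (2), types (b) and (c) account for $T^{o(1)}$ such periods in expectation. Every remaining period loses at most $2K\xi$, which proves (ii). ∎

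## 5. Lock-Out and Regret Lower Bounds

### 5.1. The Hard Markets and the Lower Bound

Let $K<N$, and fix $0<u<v_1$ with $Ku\le1$. We use the attraction vector $v=(v_1,u,\dots,u)$ and write
$$\bar u:=(K-1)u,\qquad D:=1+\bar u+v_1,\qquad p:=\frac{v_1}{D},\qquad V':=\frac{p}{1-p}=\frac{v_1}{1+\bar u}.$$

**THEOREM 2 (Regret Lower Bounds).** *For this $v$, and with constants that may depend on it:*

*(i) if $V'<1$, then $\sup_r\operatorname{Reg}(T,r,v)\ge T^{1-c(1-V')-o(1)}$;*

*(ii) if $V'>1$, then $\sup_r\operatorname{Reg}(T,r,v)\ge C^{-1}T(\log T)^{-1/(V'-1)}$ for all large $T$.*

**Outline of the Argument.** We choose revenues that make product 1 slightly better than each member of $S^\circ:=\{2,\dots,K+1\}$. If product 1 is rarely displayed, the estimates on $S^\circ$ become accurate. Product 1 then evolves almost autonomously, and a slowly decaying underestimate keeps it rarely displayed. The next two lemmas supply the two halves of this induction.

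Assume $V'\ne1$ and let $\gamma:=\max\{p,1-p\}>1/2$. For i.i.d. Bernoulli$(p)$ variables $X_1,X_2,\dots$, define the comparison process
$$\hat a_m=\alpha_0+\sum_{k\le m}X_k,\qquad\hat b_0=\beta_0,\qquad\hat b_{m+1}=\hat b_m+\hat y_m,$$
where $\hat\mu_m:=\hat a_m/\hat b_m$ and $\hat y_m:=1/(1+\bar u+(m+1)^{-2}+\hat\mu_m)$.

**LEMMA 3 (A Persistent Underestimate).** *For $\delta\in(0,1/2)$ there are $z>0$, $m_0\ge1$ and $C$, with $v_1-zm_0^{\gamma-1}>u$, such that the following holds. Put $F(m):=z^2m^{2\gamma-1}/(2v_1D)$. For every $n\ge m_0$, the event*
$$\mathcal E_n:=\big\{\hat\mu_m\le v_1-zm^{\gamma-1}\text{ and }\hat b_m\ge(1-\delta)m/D\text{ for all }m_0\le m\le n\big\}$$
*has probability at least $C^{-1}\exp\{-(1+\delta)(1-V')_+F(n)\}$.*

For $j\in S^\circ$, let $M^\circ_{j,t}:=\sum_{\tau<t:\,S_\tau=S^\circ}\big(\mathbb 1\{I_\tau=j\}-u/(1+Ku)\big)$.

**LEMMA 4 (Accuracy of the Competitors).** *Fix $C_0$. Suppose that, for every $\tau\le t$, at most $C_0(1+\log\tau)^{C_0}$ displays before $\tau$ differ from $S^\circ$, and $\max_j|M^\circ_{j,\tau}|\le C_0\tau^{0.6}$. Then, pathwise,*
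$$b_{j,t}\ge t^{0.9}/C,\qquad|\mu_{j,t}-u|\le Ct^{-0.3}\qquad(j\in S^\circ),\tag{3}$$
*where $C$ depends only on $(C_0,K,u,\alpha_0,\beta_0)$.*

### 5.2. Proof of Theorem 2

**Step 1 (Revenues and the Selection Threshold).** Fix $\delta$, apply Lemma 3, and define
$$m(t):=\min\{m\ge m_0:(1-\delta)^3F(m)\ge c(1+\delta)\log t\}.$$
This function is nondecreasing and grows like $(\log t)^{1/(2\gamma-1)}$. Put $n:=m(T)$ and $\theta:=v_1-\tfrac\delta2zn^{\gamma-1}\in(u,v_1)$. Set
$$r_1:=1-\frac{1-u/\theta}{1+Ku},\qquad r_j:=1\quad(j\in S^\circ),\qquad r_j:=0\quad(j>K+1).$$
Adding a unit-revenue product raises revenue, and adding a zero-revenue product lowers any positive revenue. Every display is therefore a $K$-subset of $[K+1]$. By (1), exchanging a member of $S^\circ$ for product 1 increases the true revenue by
$$\frac{u(v_1/\theta-1)}{(1+Ku)D}\ge C^{-1}n^{\gamma-1}.\tag{4}$$

Suppose that $S^*(x)$ contains product 1 and omits $j\in S^\circ$. Applying (1) with $\lambda=R(S^\circ,x)$ gives $(r_1-\lambda)x_1\ge(1-\lambda)x_j$, or equivalently
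$$x_j\le x_1\big[1-(1-r_1)(1+x(S^\circ))\big].$$
In particular $x_1>x_j$. If all coordinates on $S^\circ$ are at least $u-\zeta$, with $\zeta\ge0$, the bracket is at most $u/\theta+K\zeta$. Selection of product 1 then requires
$$x_1\ge\frac{u-\zeta}{u/\theta+K\zeta}\ge\theta-C\zeta.\tag{5}$$

**Step 2 (A Favorable Event).** Product 1 sells with probability $p$ whenever it is displayed, so we may let $X_m$ decide whether it sells at its $m$-th display. We generate $\tilde v_{1,t}$ as the point at which its sampling law has upper-tail probability $U_t$, where the $U_t$ are i.i.d. uniform and independent of $X$. Given $(X,U)$, the other draws and the choices from $S^\circ$ keep their original conditional laws.

We choose $C_0$, then $t_0\ge1$, then $x_0>0$, all independent of $T$. We require $m(t)\le C_0(1+\log t)^{C_0}$, and that each event below has probability at least $5/6$ given $(X,U)$:

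- $\max_j|M^\circ_{j,t}|\le C_0t^{0.6}$ for all $t$. This follows from Azuma's inequality and a union bound.
- For all $t>t_0$ at which (3) holds, $\max_{j\in S^\circ}|\tilde v_{j,t}-\mu_{j,t}|\le t^{-0.3}$. By Lemma 1(i), the failure probabilities are at most $2K\exp(-t^{0.3}/C)$, which is summable.
- $\tilde v_{j,t}\ge x_0$ for all $j\in S^\circ$ and $t\le t_0$. In these periods the shapes are at least $\alpha_0/c$ and the rates are at most $(\beta_0+t_0)/c$.

When choosing $t_0$, we also require
$$Ct^{-0.3}\le\min\big\{(m(t)+1)^{-2},\ \tfrac\delta2z\,m(t)^{\gamma-1}\big\}\qquad(t>t_0).\tag{6}$$
Here $C$ is large relative to $K$ and the constants in (3) and (5), none of which depends on $t_0$ or $T$.

Let $\mathcal U$ be the event that $U_t>t^{-1-\delta}$ for all $t>t_0$ and that, for each $t\le t_0$, the value $U_t$ yields a draw below $x_0$ from the initial sampling law. Its probability is positive and independent of $T$. The intersection of $\mathcal E_n$, $\mathcal U$ and the three events above thus has probability at least $C^{-1}\mathbb P(\mathcal E_n)$. We work on this intersection.

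**Step 3 (Lock-Out).** Let $m_t$ count the displays of product 1 before period $t$, so that $a_{1,t}=\hat a_{m_t}$. We show by induction that
$$m_t\le m(t)\quad\text{and}\quad b_{1,t}\ge\hat b_{m_t}\qquad(t\le T+1).$$
During the first $t_0$ periods, product 1 draws below every member of $S^\circ$ and is not displayed. Now let $t_0<t\le T$, and assume the claim through $t$. Lemma 4 gives (3).

If product 1 is displayed, (3) and (6) show that the other displayed means sum to at most $\bar u+(m_t+1)^{-2}$. For $a,k>0$, the map $b\mapsto b+1/(k+a/b)$ is increasing. Hence $b_{1,t+1}\ge\hat b_{m_t+1}$.

It remains to exclude a display when $m_t=m(t)=:m$, where $m_0\le m\le n$. By (5) and (6), a display would require $\tilde v_{1,t}\ge v_1-\delta zm^{\gamma-1}$. On $\mathcal E_n$, the induction hypothesis gives $\mu_{1,t}\le v_1-zm^{\gamma-1}$ and $b_{1,t}\ge(1-\delta)m/D$. By Lemma 1(i), the upper-tail probability at the required value is at most
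$$\exp\{-(1-\delta)^3F(m)/c\}\le t^{-1-\delta}<U_t.$$
The draw is therefore too small, and the induction is complete.

**Step 4 (Regret Assembly).** On our event, $S^\circ$ is displayed at least $T-n$ times. By (4) and Lemma 3,
$$\operatorname{Reg}(T,r,v)\ge C^{-1}(T-n)\,n^{\gamma-1}\exp\{-(1+\delta)(1-V')_+F(n)\}.$$
Here $n\asymp L^{1/(2\gamma-1)}$ and $F(n)\sim c(1+\delta)(1-\delta)^{-3}L$. If $V'<1$, letting $T\to\infty$ and then $\delta\downarrow0$ proves (i). If $V'>1$, the exponential equals one and $(1-\gamma)/(2\gamma-1)=1/(V'-1)$, which proves (ii). ∎

**REMARK 1 (FREQUENCY OF FAILURE).** When $V'>1$, the probability of lock-out is bounded away from zero as $T$ grows. With that probability, the policy is suboptimal in all but polylogarithmically many periods.

## 6. The Phase Diagram

**THEOREM 3 (Worst-Case Regret of Mean-Field Thompson Sampling).** *Fix $1\le K<N$, $\alpha_0,\beta_0>0$, $c\ge1$ and $V>0$. As $T\to\infty$,*
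$$\operatorname{Reg}^*(T,V)=\begin{cases}T^{\max\{1/2,\ 1-c(1-V)\}+o(1)},&V\le1,\\[2pt] T(\log T)^{-1/(V-1)+o(1)},&V>1.\end{cases}$$

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, apply Theorem 2 with $v_1=V-(K-1)u$ and $u$ small. Then $v\in\mathcal V(V)$, and $V'\to V$ as $u\downarrow0$. The case $V=1$ follows because the classes are nested.

It remains to prove a lower bound of order $\sqrt T$. Give unit revenue to the products in $[K+1]$ and zero revenue to the rest. For $j=1,2$, let market $j$ have all attractions equal to $V/K$, except that $v_j=(1-T^{-1/2})V/K$. In market $j$, every display other than $[K+1]\setminus\{j\}$ loses at least $C^{-1}T^{-1/2}$. The relative entropy between the two markets is $O(1/T)$ per period, and hence $O(1)$ over the horizon. Apply the Bretagnolle–Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Lattimore and Szepesvári 2020) to the event that $[K+1]\setminus\{1\}$ is displayed at most $T/2$ times. One of the two markets has regret at least $C^{-1}\sqrt T$. ∎

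Setting $c=1$ and $V=q/(1-q)$ gives the table in Section 1. The next result answers the question of VS on their own class.

**COROLLARY 1 (Attractions in a Box).** *Let $c=1$ and $v_{\min}\in(0,1)$, and take the worst case over $r\in[0,1]^N$ and $v\in[v_{\min},1]^N$.*

*(i) The regret is $O(T(\log T)^{-A})$ for every $A>0$ with $A(K-1)<1$.*

*(ii) If $K<N$ and $Kv_{\min}\le1$, the regret is at least $T^{1/(1+(K-1)v_{\min})-o(1)}$.*

*Proof.* The box is contained in $\mathcal V(K)$, so Theorem 1(ii) gives (i). For (ii), use Theorem 2(i) with $u=v_{\min}$. Take $v_1=1$ if $K\ge2$, and let $v_1\uparrow1$ if $K=1$. ∎

The worst-case regret is thus $T^{1-o(1)}$ already with two products and one slot. For each $K<N$, no exponent below one is valid for all $v_{\min}$.

**REMARK 2 (CALIBRATING THE VARIANCE).** The exponent equals $1/2$ exactly when $V<1$ and $c\ge1/(2(1-V))$. On a fixed assortment $S$, VS find that inflation by $1+v(S)$ matches the leading posterior variance of the total attraction. The corresponding constant choice $c=1+V$ has exponent $\max\{1/2,V^2\}$ for $V\le1$. Matching the posterior's dispersion does not account for the error that the filter recycles into its center.

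## 7. Concluding Remarks

The conversion rate determines how the worst-case regret of mean-field filtering grows with the horizon. Below one third, the filter has square-root regret up to logarithms without any correction. Between one third and one half, it needs a variance inflation whose critical size we have identified. From one half onward, no constant inflation is enough.

Three questions remain. Our constants and logarithmic powers depend on $N$, and the best dependence on the catalog size is unknown. At $q=1/2$, the regret is $T^{1-o(1)}$ and is smaller than $T$ by more than any power of $\log T$, but we do not identify the factor. Finally, for $K\ge2$ and fixed $v_{\min}$, the two bounds in Corollary 1 do not match.

## E-Companion: Supporting Proofs

Within a period we drop the time index, write $p_0=p_0(S,v)$, and mark updated quantities with a prime.

### EC.1. Gamma Tails and Repair

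**Proof of Lemma 1.** Put $k=a/c$, so that $bG/c\sim\operatorname{Gamma}(k,1)$. The Chernoff exponent of this law is
$$J(z)=z-k-k\log(z/k)\ge\frac{(z-k)^2}{2\max\{z,k\}},$$
which gives (i).

For (ii), let $z_0=\max\{k,ub/c\}$ and $J_0=J(z_0)=\Phi(a,ub)/c$. The displayed inequality implies $z_0\le2k+8J_0$ and $J'(z_0)\le\sqrt{2J_0/k}$. Also $J''\le1/k$ on $[k,\infty)$. On the interval of length $\sqrt k/(1+\sqrt{J_0})$ starting at $z_0$, we therefore have $J(z)\le J_0+2$ and $z\le Ck(1+J_0)$. Since $k\ge\alpha_0/c$, Stirling's formula bounds the density below by $C^{-1}\sqrt k\,e^{-J(z)}/z$. Integrating over the interval proves (ii). ∎

**Proof of Lemma 2.** We follow VS. For (i), let $\lambda$ be the best revenue without $i$. Some feasible $S\ni i$ has $R(S,x^{(i)})>\lambda\ge R(S\setminus\{i\},x)$, so (1) forces $r_i>\lambda$. Raising coordinate $i$ to $x_i$ then keeps the revenue of $S$ above $\lambda$. Every optimum under $x$ thus contains $i$.

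For (ii), let $\lambda=R^*(x)$. By (1), $S^*(x)$ maximizes $\sum_{j\in S}(r_j-\lambda)x_j$, with value $\lambda$. Let $\kappa\ge0$ be its smallest summand if $|S^*(x)|=K$, and let $\kappa=0$ otherwise. Put $z_j=\max\{x_j,v_j-\xi\}$, so that $z=x$ on $S^*(x)$.

Each omitted $i$ satisfies $(r_i-\lambda)z_i\le\kappa$. Otherwise an insertion or an exchange would contradict optimality under $x$, or would show that $i$ is missed. Hence $\sum_{j\in S}(r_j-\lambda)z_j\le\lambda$ for every feasible $S$.

Apply this to $\{j\in S^*(v):r_j>\lambda\}$, and use $v_j\le z_j+\xi$ and (1). This gives $R^*(v)\le\lambda+K\xi$. Accuracy on $S^*(x)$ and (1) give $R(S^*(x),v)\ge\lambda-K\xi$. ∎

### EC.2. Proof of Proposition 1

**Step 1 (Noise).** Since $p_i(S,v)\le v_i$, the process $\exp\{\lambda(M_{i,t}-M_{i,1})-\lambda^2v_in_{i,t}\}$ is a supermartingale for $|\lambda|\le1$. Apply Ville's maximal inequality with $\lambda=\pm2^{-k}$. A violation of the bound defining $\mathcal G_T$ while $1+v_in_{i,t}\in[4^k,4^{k+1})$ has probability at most $Ce^{-\Lambda}$. There are $O(L)$ relevant pairs $(i,k)$.

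**Step 2 (A Maximum Principle).** Work on $\mathcal G_t$. Note that $n_i/C\le B_i\le Cn_i$ and $\beta_0\le b_i\le Cn_i$. We claim that $B_i\le Hb_i$ for all $i$ through time $t$, where $H=C_2\Lambda^2$ and $C_2$ is large.

The claim holds initially. If it holds in some period, then $|M_i|/b_i\le C\Lambda\sqrt H$, so $\mu_i\le v_iH+C\Lambda\sqrt H$. Consequently
$$\frac{p_0}{y}=\frac{1+\mu(S)}{1+v(S)}\le1+qH+C\Lambda\sqrt H\le H,$$
and the update preserves the claim. This proves $n_i\le C\Lambda^2b_i$. It also gives $|M_i|/b_i\le C\Lambda^3n_i^{-1/2}$.

**Step 3 (The Averaging Identity).** Put $x_i:=B_i/b_i-1\in[-1,H]$. Then
$$\mu_i-v_i=M_i/b_i+v_ix_i.\tag{EC.1}$$
For $i\in S$, the update reads
$$(b_i+y)x_i'=b_ix_i+y\zeta,\qquad\zeta:=p_0/y-1=p_0\sum_{j\in S}(\mu_j-v_j).$$
Since $|y\zeta|\le1$, we have $|x_i-x_i'|\le(H+1)/b_i\le C\Lambda^4/n_i$. Substituting (EC.1) yields
$$\zeta=p_0\sum_{j\in S}v_jx_j'+f,\qquad|f|\le C\Lambda^4\sum_{j\in S}n_j^{-1/2}.$$

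**Step 4 (Hardy's Inequality across Products).** We adapt the telescoping proof of Hardy's inequality (Hardy et al. 1952). Convexity of $|\cdot|^s$ at $x_i'$ and the identity $b_i(x_i-x_i')=y(x_i'-\zeta)$ give
$$b_i'|x_i'|^s-b_i|x_i|^s\le y\big[-(s-1)|x_i'|^s+s|x_i'|^{s-1}|\zeta|\big].$$
By Hölder's inequality,
$$p_0\Big(\sum_{i\in S}v_i|x_i'|^{s-1}\Big)\Big(\sum_{i\in S}v_i|x_i'|\Big)\le q\sum_{i\in S}v_i|x_i'|^s.$$
The potential $\sum_iv_ib_i|x_i|^s$ therefore increases by at most
$$y\sum_{i\in S}v_i\big[-(s-1-sq)|x_i'|^s+s|f||x_i'|^{s-1}\big]\le C|f|^s.$$
The last step is Young's inequality, and it uses $s-1-sq=s/(1+V)-1>0$.

The potential starts at zero, and each value of $n_j$ occurs in at most one display of $j$. Summing over periods gives $v_ib_i|x_i|^s\le C\Lambda^{4s}h_T^s$. Together with Step 2 and (EC.1), this bounds $|\mu_i-v_i|$ as claimed.

Finally, let $g=v_ib_i$. If $g\le1$, then $\Phi_i\le1$. Otherwise,
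$$\Phi_i\le2M_i^2/g+2gx_i^2\le C\Lambda^4+C\Lambda^8h_T^2g^{1-2/s},$$
and $g\le Cn_i$ completes the proof. ∎

### EC.3. Proof of Proposition 2

An unweighted sum of the $\Phi_i$ accumulates second-order terms of size $\log T$, which would change the regret exponent. We therefore localize the sum with a slowly varying weight.

Fix $\eta<\eta_1<\eta_0:=1-V$. For $i\in S$, write
$$d_i:=(v_i-\mu_i)_+,\qquad\rho_i:=1-d_i/v_i,\qquad Z_i:=\mathbb 1\{I=i\}\log\rho_i+yd_i.$$
Expectations in Steps 1 and 2 are over the choice $I$, given the past and a nonempty display $S$.

**Step 1 (The One-Period Inequality).** For $0<W\le V$ and $0<\rho\le1$,
$$\log\frac{1+W\rho^{\eta_0}}{1+W}\le-\eta_0\frac{W(1-\rho)}{1+W\rho}.\tag{EC.2}$$
Indeed, both sides vanish at $\rho=1$. Their derivatives are $\eta_0W/(\rho^V+W\rho)$ and $\eta_0W(1+W)/(1+W\rho)^2$. The first is at least the second, because $\rho^V\le\rho^W\le1-W+W\rho$ and
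$$(1+W)(1-W+2W\rho)=(1+W\rho)^2-W^2(1-\rho)^2.$$

Fix $S'\subseteq S$. Let $Y=\rho_I^{\eta_0}$ if $I\in S'$, and let $Y=1$ otherwise. Apply Jensen's inequality over the displayed products, and then (EC.2) with $W=v(S)$ and $\rho=1-d(S')/W$. This gives
$$\log\mathbb EY\le-\frac{\eta_0\,d(S')}{1+v(S)-d(S')}.$$
Comparing each product with the outside option, and using $p_0\ge1/2$ and $1-\rho_i^{\eta_0}\ge\eta_0(1-\rho_i)$, gives
$$\operatorname{Var}Y\ge p_0\sum_{i\in S'}p_i(S,v)(1-\rho_i^{\eta_0})^2\ge\frac{\eta_0^2}{4}\sum_{i\in S'}\frac{d_i^2}{v_i}.$$
With $\vartheta=\eta_1/\eta_0$, strong concavity of $z^\vartheta$ on $(0,1]$ yields
$$\log\mathbb EY^\vartheta\le\vartheta\log\mathbb EY-\tfrac12\vartheta(1-\vartheta)\operatorname{Var}Y.$$
Finally, $\mu(S)\ge v(S)-d(S)\ge0$ implies $y\le(1+v(S)-d(S'))^{-1}+d(S\setminus S')$. Combining these bounds, there is a constant $\kappa>0$ with
$$\log\mathbb E\exp\Big(\eta_1\sum_{i\in S'}Z_i\Big)\le-\kappa\sum_{i\in S'}\frac{d_i^2}{v_i}+d(S')\,d(S\setminus S').\tag{EC.3}$$

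**Step 2 (Unequal Weights).** For weights $w_i\in[0,1]$, write $\sum_{i\in S}w_iZ_i=\int_0^1\sum_{i\in S:\,w_i>z}Z_i\,dz$. Convexity of the log moment generating function and (EC.3) give
$$\log\mathbb E\exp\Big(\eta_1\sum_{i\in S}w_iZ_i\Big)\le-\kappa\sum_{i\in S}\frac{w_id_i^2}{v_i}+\sum_{i,j\in S}(w_i-w_j)_+d_id_j.\tag{EC.4}$$

**Step 3 (A Localized Potential).** Fix an integer $k\in[0,L]$, and let $\sigma=\sigma_0/\log L$ for a small constant $\sigma_0$. Define
$$w(n):=e^{-\sigma|\log n-k|},\qquad\Psi_t:=\sum_iw(n_{i,t})\Phi_{i,t}.$$
In each period we use the weights $w_i=w(n_i+1)$ for $i\in S$.

The function $\Phi$ is continuously differentiable, with $\partial_a\Phi=\log\min\{1,a/g\}$ and $\partial_g\Phi=(1-a/g)_+$. Almost everywhere, $\partial_a^2\Phi\le1/a$ and $\partial_g^2\Phi\le1/g$. Update $g$ first and $a$ second, noting that $\partial_a\Phi$ is nonincreasing in $g$. For $i\in S$ this gives
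$$\Phi_i'-\Phi_i\le Z_i+\frac{\mathbb 1\{I=i\}}{2a_i}+\frac{v_iy^2}{2b_i}\le Z_i+C\log\frac{a_i'b_i'}{a_ib_i}.$$
Also $w(n_i+1)-w(n_i)\le\sigma w_i/n_i$ and $\Phi_i\le Cn_id_i^2/v_i$. Hence
$$\Psi'-\Psi\le\sum_{i\in S}w_i\Big[Z_i+C\sigma\frac{d_i^2}{v_i}+C\log\frac{a_i'b_i'}{a_ib_i}\Big].\tag{EC.5}$$

**Step 4 (Summing the Errors).** Work on $\mathcal G_t$, and use Proposition 1 with $s=2$. It gives $d_i\le CL^6n_i^{-1/2}$. Call a pair $(i,j)$ *near* if $L^{-26}\le n_i/n_j\le L^{26}$.

A pair that is not near has $d_id_j\le CL^{-1}/\min\{n_i,n_j\}$. Summed over all periods before $t$, these pairs contribute at most $C$ to (EC.4).

A near pair has $(w_i-w_j)_+\le(e^{26\sigma_0}-1)\min\{w_i,w_j\}$. Since $v_i<1$, the near pairs contribute at most $K(e^{26\sigma_0}-1)\sum_{i\in S}w_id_i^2/v_i$ in each period. Choose $\sigma_0$ so small that the negative term in (EC.4) absorbs this quantity and the middle term in (EC.5). We also require $\eta_1e^{-\sigma_0}\ge\eta$.

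It remains to sum the last term in (EC.5). The ratios $b_i/n_i$ and $a_i/(1+v_in_i)$ lie between $(CL^2)^{-1}$ and $CL^2$. For the first, use Proposition 1. For the second, use the definition of $\mathcal G_t$, together with $a_i\ge\alpha_0$ when $v_in_i\le CL^2$.

Divide the displays of $i$ into blocks according to the integer $\ell=\lfloor\sigma(\log n_i-k)\rfloor$. Across one block, $\log(a_ib_i)$ grows by at most $2/\sigma+C\log L$, and the weights are at most $Ce^{-|\ell|}$. The last term in (EC.5) therefore sums to at most $C\log L$.

**Step 5 (The Maximal Inequality).** Let $\mathcal M_t$ be the product, over the periods before $t$, of $\exp(\eta_1\sum_{i\in S}w_iZ_i)$ divided by its conditional expectation. This is a positive martingale with mean one. By Steps 2–4, on $\mathcal G_t$,
$$\eta_1\Psi_t\le\log\mathcal M_t+C\log L.$$
If $\Phi_{i,t}\ge z$, the choice $k=\lfloor\log n_{i,t}\rfloor$ gives $\eta_1\Psi_t\ge\eta z$. Ville's inequality and a union bound over the at most $L+1$ values of $k$ complete the proof. ∎

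### EC.4. Auxiliary Results for the Lower Bound

Both proofs use an elementary growth bound. Let $\kappa\ge1$ and $0<\nu<1/\kappa$. Then
$$g_0=\beta_0,\quad g_{k+1}\ge g_k+\frac{g_k}{C(1+g_k)+\kappa k}\qquad\Longrightarrow\qquad g_k\ge\epsilon k^\nu,\tag{EC.6}$$
where $\epsilon>0$ depends only on $(\beta_0,C,\kappa,\nu)$.

To see this, choose $k_0\ge1$ such that $\nu(C+Ck^\nu+\kappa k)\le k$ for $k\ge k_0$, and take $\epsilon=\min\{1,\beta_0k_0^{-\nu}\}$. The conclusion holds through $k_0$. The recursive lower bound is increasing in $g_k$, so induction gives $g_{k+1}\ge\epsilon k^\nu(1+\nu/k)\ge\epsilon(k+1)^\nu$ for $k\ge k_0$.

**Proof of Lemma 3.** *Step 1 (A Tilt with Linear Drift).* Define $\mathbb Q$ by giving $X_{m+1}$ the conditional success probability
$$\pi_m:=\hat y_m\big(v_1+\gamma(\hat\mu_m-v_1)\big).$$
Since $v_1(1-\gamma)\le p(1+\bar u)$, this probability lies in $[v_1(1-\gamma)/(2+\bar u),\,\gamma]\subset(0,1)$.

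Put $e_m=\hat a_m-v_1\hat b_m$ and $P_m=\prod_{k<m}(1+\gamma\hat y_k/\hat b_k)$. Then $e_m/P_m$ is a $\mathbb Q$-martingale with increments $(X_{m+1}-\pi_m)/P_{m+1}$. Bernoulli's inequality gives $P_m\ge(\hat b_m/\beta_0)^\gamma$. By (EC.6), $\hat b_m\ge\epsilon m^\nu$ on every path, for some $\nu<1$ with $2\gamma\nu>1$. The martingale is thus bounded in mean square, and it converges almost surely and in mean square.

Its limit is negative with positive probability. Indeed, a long enough initial run of zeros makes $e_m<0$, and given that run the limit has negative conditional mean.

Since $\sum_k(\hat y_k/\hat b_k)^2<\infty$, the ratio $P_m/\hat b_m^\gamma$ has a finite positive limit. It follows that $\hat\mu_m\to v_1$, $\hat y_m\to1/D$ and $\hat b_m\sim m/D$. Hence, $\mathbb Q$-almost surely,
$$m^{1-\gamma}(v_1-\hat\mu_m)\to Z,\qquad\text{with }\mathbb Q(Z>0)>0.$$

*Step 2 (The Cost of the Tilt).* Let $\ell_m$ be the log-likelihood ratio of $\mathbb Q$ to $\mathbb P$ on $X_1,\dots,X_m$. Direct substitution gives
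$$\pi_m-p=\hat y_m\big[(\gamma-p)(\hat\mu_m-v_1)-p(m+1)^{-2}\big].$$
If $V'>1$, then $\gamma=p$, and $|\ell_m|\le C$ for all $m$.

If $V'<1$, then $\gamma-p=2\gamma-1=1-2p$. On $\{Z>0\}$, the compensator of $\ell_m$ is a divergent sum of Bernoulli relative entropies, asymptotic to
$$\sum_{k<m}\frac{(\pi_k-p)^2}{2p(1-p)}\sim\frac{(1-2p)Z^2m^{2\gamma-1}}{2p(1-p)D^2}=(1-V')\frac{Z^2m^{2\gamma-1}}{2v_1D}.$$
The predictable variation of its martingale part is at most a constant multiple of this sum. By the strong law for martingales, $\ell_m$ has the same asymptotics as its compensator.

*Step 3 (Returning to the Original Law).* Choose $z>0$ with $\mathbb Q(z<Z<z\sqrt{1+\delta})>0$. Take $m_0$ large. With positive $\mathbb Q$-probability, both conditions in $\mathcal E_n$ and the bound
$$\ell_m\le C+(1+\delta)(1-V')_+F(m)$$
then hold for all $m\ge m_0$. The identity $\mathbb P(\mathcal E_n)=\mathbb E_{\mathbb Q}[e^{-\ell_n}\mathbb 1\{\mathcal E_n\}]$ finishes the proof. ∎

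**Proof of Lemma 4.** Let $g_\tau$ be $\beta_0$ plus the sum of the increments $y$ over the displays of $S^\circ$ before $\tau$. Then $g_\tau\le b_{j,\tau}$ for all $j\in S^\circ$. At the $k$-th such display, the hypothesis on exceptional periods gives
$$\mu_\tau(S^\circ)\le(K\alpha_0+\tau)/g_\tau\le(C+1.1k)/g_\tau.$$
Applying (EC.6) along these displays, with $\kappa=1.1$ and $\nu=0.9$, yields $g_\tau\ge\tau^{0.9}/C$.

Let $E_\tau=\max_{j\in S^\circ}|a_{j,\tau}-ub_{j,\tau}|$. An exceptional period changes each of these differences by at most one. A display of $S^\circ$ changes it by the increment of $M_j^\circ$ plus $u(p_0-y)$. Since $Ku\le1$,
$$|u(p_0-y)|\le Kup_0\,\frac{yE_\tau}{g_\tau}\le\frac{yE_\tau}{2g_\tau}.$$
Using $\tau^{0.6}\le Cg_\tau^{2/3}$, we obtain
$$E_\tau\le C_3g_\tau^{2/3}+\frac12\sum_{k<\tau}E_k\frac{g_{k+1}-g_k}{g_k}.$$
The increments of $g$ are at most one, so
$$\sum_{k<\tau}g_k^{-1/3}(g_{k+1}-g_k)\le\tfrac32g_\tau^{2/3}+\beta_0^{-1/3}.$$
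For $C_4\ge8C_3$, the bound $E_\tau\le C_4g_\tau^{2/3}$ therefore propagates by induction once $g_\tau^{2/3}\ge4\beta_0^{-1/3}$. Before that point, $\tau$ and $E_\tau$ are bounded, and enlarging $C_4$ covers those periods. Thus $|\mu_{j,t}-u|\le E_t/g_t\le Ct^{-0.3}$. ∎
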